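# A rate–distortion law for sampled ensembles of expanding circle maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems for ensembles are usually solved by keeping only $M$ sampled members. We determine what this approximation computes when the horizon $N$ grows in proportion to $M$. The members are copies of a smooth expanding circle map whose initial state and input gain have a joint density. They share a scalar input with $2Q+1$ levels, whose amplitude tends to zero subexponentially in $N$. Suppose that $N/M\to\tau<\infty$ and $(\log Q)/M\to\beta\le\infty$. Under nondegeneracy conditions on the input and on the Lipschitz stage cost, the sampled optimal cost per step is consistent if and only if $\tau=0$ or $\beta=0$. For maps of constant slope $d$, it converges to $\int_0^1D(\min\{\beta,\tau t\log d\})\,\mathrm dt$, where $D$ is a distortion–rate function of the uncontrolled map. For general slopes, we obtain the exact leading term of the error as $\tau\to0$, and the limit $D(\beta)$ as $\tau\to\infty$.

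## 1. Introduction

In ensemble control, one input drives a whole family of systems. Following the continuous-time theory in [2], Fiedler and Scagliotti [1] minimise the average cost of a family of discrete-time systems. They ask how well this problem is approximated by a finite sample, and they prove consistency for every fixed horizon. Rates and asymptotics in the sample size are studied for related problems in [3], [4], and horizon-dependent sufficient sample sizes appear in policy search [5]. To our knowledge, no exact asymptotics are known when the horizon and the sample grow together.

This question is most delicate for chaotic systems, which are known to cause difficulties for sample-based optimisation [6]. A single chaotic system can be controlled by very small inputs [7], whereas a smooth distribution of such systems hardly reacts to them. A sample lies between these extremes. Its optimal value measures both what one input can do for $M$ chaotic systems and how far the sample misrepresents the ensemble.

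In this work, we compute this value for smooth expanding circle maps. The members share the uncontrolled map, and their initial states and input gains have a joint density. The input is scalar, has $2Q+1$ levels or a continuum of levels, and has an amplitude tending to zero subexponentially in $N$. The input and the Lipschitz stage cost satisfy nondegeneracy conditions, cf. Assumptions 1 and 2. The optimal cost per step of the full ensemble then tends to the uncontrolled average $\bar\ell$.

Let $N/M\to\tau<\infty$ and $(\log Q)/M\to\beta$. We show in Theorem 11 that the sample reproduces $\bar\ell$ exactly when $M$ is much larger than $\min\{N,\log Q\}$. If the map has constant slope $d$, the sampled value converges to
$$\int_0^1D\big(\min\{\beta,\tau t\log d\}\big)\,\mathrm dt .$$
Here $D(r)$ is the least cost of an invariant measure whose Lyapunov exponent exceeds its entropy by at most $r$. For arbitrary slopes and $\beta>0$, the sampled value is
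$$\bar\ell-\tfrac23\,\sigma\sqrt{2\lambda\tau}+o(\sqrt\tau)\qquad(\tau\to0),$$
where $\lambda$ is the Lyapunov exponent and $\sigma^2$ is the asymptotic variance of the cost. As $\tau\to\infty$, it tends to $D(\beta)$. None of these expressions depends on how the input enters or on the density of the ensemble.

The mechanism is that each step makes further digits of *all* previous inputs visible in the state. For slope $d$ and unquantised inputs, step $n$ thus provides $n\log d$ new units of information, to be shared among $M$ members. Links between information and control performance are known from invariance entropy [8] and rate–cost theory [9], which constrain the communication with a plant. The hierarchy of choices resembles the generalised random energy model [10].

The main difficulty is to show that all this information can be used, although each member has only two random parameters. We use planting [11] and a second-moment form of soft covering [12]. The average over the gain plays the role of the average over directions in Kaufman's proof of the projection theorem [13]. Our random matrix estimate adapts an argument of Odlyzko [14], with a determinant identity familiar from least squares [15].

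*Outline.* Section 2 contains the setup and background. We bound the sampled value from below in Section 3 and from above in Section 4. The bounds are combined in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

Let $\mathbb T=\mathbb R/\mathbb Z$. Functions on $\mathbb T$ are identified with periodic functions. We write $\nu(\varphi)=\int\varphi\,\mathrm d\nu$, and $\operatorname{avg}_E$ for the Lebesgue average over $E$. The Lipschitz norm includes the supremum norm. Positive constants $C,c$ may change from line to line and do not depend on $N$. An event holds *with high probability* if its probability tends to one.

### 2.2 Setup

Let $g\colon\mathbb T\times\mathbb R\to\mathbb T$ be of class $C^\infty$, and put $T=g(\cdot,0)$ and $b=\partial_vg(\cdot,v)|_{v=0}$. We fix a lift $G\colon\mathbb R^2\to\mathbb R$ of $g$ and set $F=G(\cdot,0)$. The member with index $\theta=(x,\gamma)\in\Theta=\mathbb T\times[1,2]$ evolves by
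$$x_0=x,\qquad x_{k+1}=g(x_k,\gamma u_k).$$
For an amplitude $\varepsilon\in(0,1]$, the input set is $U=\{j\varepsilon/Q: j=-Q,\dots,Q\}$. We also allow $U=[-\varepsilon,\varepsilon]$, written $Q=\infty$. Given a stage cost $\ell\colon\mathbb T\to[0,\infty)$ and a probability measure $\mu$ on $\Theta$, let
$$\bar V_N(\mu)=\min_{u\in U^N}\int_\Theta\sum_{k=0}^{N-1}\ell(x_k)\,\mathrm d\mu(\theta).$$
We compare $\mu$ with $\hat\mu_M=\frac1M\sum_{i=1}^M\delta_{\theta_i}$, where the $\theta_i$ are independent with law $\mu$.

**Assumption 1.**
1. $T'>1$ everywhere.
2. There are $x,x'$ with $T(x)=T(x')$ and $b(x)\ne b(x')$.
3. $\ell$ is Lipschitz, and its averages along two periodic orbits of $T$ differ.
4. $\mu$ is absolutely continuous.

For fixed $N$ and $U$, the consistency result of [1] applies. We consider instead a sequence of problems with the following scaling.

**Assumption 2.** We have $N,M\to\infty$, and
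$$\frac NM\to\tau\in[0,\infty),\qquad\frac{\log Q}M\to\beta\in[0,\infty],\qquad\varepsilon\to0,\qquad\frac{\log(1/\varepsilon)}N\to0 .$$

Both assumptions are in force from now on. We study the lower and upper limits in probability,
$$v^-=\sup\{y:\mathbb P(\bar V_N(\hat\mu_M)<yN)\to0\},\qquad v^+=\inf\{y:\mathbb P(\bar V_N(\hat\mu_M)>yN)\to0\}.$$

### 2.3 Background from thermodynamic formalism

For a $T$-invariant probability measure $\nu$, let $h(\nu)$ be its entropy, $\lambda(\nu)=\nu(\log T')$, and $R(\nu)=\lambda(\nu)-h(\nu)\ge0$. Define
$$D(r)=\inf\{\nu(\ell):R(\nu)\le r\},\qquad P(s)=\sup_\nu\{-s\nu(\ell)-R(\nu)\}.$$
We use the following classical facts, cf. [16], and [17] for the smoothness of the invariant density.

**(F1)** $P$ is convex and real analytic. Its supremum is attained at a unique measure $\nu_s$, which is weakly continuous in $s$, and $P'(s)=-\nu_s(\ell)$. We have $P(0)=0$, and $\nu_0$ is ergodic with a positive $C^\infty$ density. Moreover,
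$$\sigma^2:=P''(0)=\lim_n\frac1n\operatorname{Var}_{\nu_0}\Big(\sum_{k<n}\ell\circ T^k\Big),$$
and $\sigma>0$ by Assumption 1.3.

**(F2)** For each $s$ there is a positive Lipschitz function $\pi_s$ with $\sum_{Tx=y}\pi_s(x)=1$ and $h(\nu_s)=-\nu_s(\log\pi_s)>0$. The operator $\mathcal K_s\varphi(y)=\sum_{Tx=y}\pi_s(x)\varphi(x)$ satisfies
$$\|\mathcal K_s^n\varphi-\nu_s(\varphi)\|_\infty\le C_se^{-c_sn}\|\varphi\|_{\rm Lip}.$$

**(F3)** For all $n$ and $y$,
$$\sum_{T^nx=y}\frac{\exp\big(-s\sum_{k<n}\ell(T^kx)\big)}{(T^n)'(x)}\le C_se^{nP(s)} .$$

**(F4)** Distortion is bounded: $|\log(F^n)'(x)-\log(F^n)'(y)|\le C|F^nx-F^ny|$.

We write $\bar\ell=\nu_0(\ell)=D(0)$ and $\lambda=\lambda(\nu_0)$.

We make two normalisations. First, after a smooth change of coordinates, $\nu_0$ is Lebesgue measure, so that $\pi_0=1/T'$. This preserves Assumption 1 and the quantities above, and no change is needed if $T'$ is constant. Put $A=\max\log T'$ and $a=\min\{c_0,\min\log T'\}$.

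Second, we may assume that $\mu$ has a positive Lipschitz density $\psi$. Indeed, $\mu$ is within any total variation distance $\eta$ of such a measure. The samples can be coupled so that, with high probability, at most $2\eta M$ members differ. The values per step then change by at most $2\eta\max\ell$, and our final bounds do not depend on $\mu$.

**Lemma 1.** *The function $s\mapsto R(\nu_s)$ is continuous and strictly increasing on $[0,\infty)$. For $0<r<\infty$,*
$$D(r)=\sup_{s>0}\frac{-P(s)-r}{s}=\inf\{\nu_s(\ell):s\ge0,\ R(\nu_s)<r\}.$$
*The supremum is attained where $R(\nu_s)=r$, or approached as $s\to\infty$ if there is no such $s$. The function $D$ is continuous, it is constant on $[A,\infty]$, and $D(r)=\bar\ell-\sigma\sqrt{2r}+O(r)$ as $r\to0$.*

*Proof.* The function $R(\nu_s)=sP'(s)-P(s)=\sigma^2s^2/2+O(s^3)$ is analytic, nondecreasing and nonconstant, hence strictly increasing. By definition, $\nu(\ell)\ge(-P(s)-R(\nu))/s$ for $s>0$, with equality for $\nu_s$. If $r=R(\nu_s)$, this gives
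$$D(r)=\nu_s(\ell)=\frac{-P(s)-r}{s}.$$
Both formulas follow, and so does the expansion, since $\nu_s(\ell)=\bar\ell-\sigma^2s+O(s^2)$. If $r>R(\nu_s)$ for all $s$, let $s\to\infty$ in
$$D(r)\le\nu_s(\ell)\le-P(s)/s\le D(r)+r/s.$$
Finally, $D$ is finite and convex on $(0,\infty)$, and $R\le A$. ∎

**Lemma 2.** *Let $n\le N$, and let $s_0,\dots,s_{n-1}$ belong to a fixed finite set and change value a bounded number of times. Then*
$$W_n(z)=\prod_{k<n}(\pi_{s_k}T')(T^kz)$$
*is a probability density. Under it, the points $z_k=T^kz$, read backwards, form a Markov chain: $z_n$ is uniform, and $z_k$ is the preimage $x$ of $z_{k+1}$ with probability $\pi_{s_k}(x)$. For every fixed Lipschitz function $\varphi$,*
$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{k<m}\big(\varphi(z_k)-\nu_{s_k}(\varphi)\big)\Big|>t\Big)\le CNe^{-ct^2/N}.$$

*Proof.* The first claims follow by substituting $z_n=T^nz$ on each inverse branch. By (F2), $\varphi-\nu_s(\varphi)=\Phi-\mathcal K_s\Phi$ for a bounded function $\Phi$. On a stretch where $s_k=s$, the sum therefore differs by $O(1)$ from the sum of the bounded backward martingale differences $\Phi(z_k)-\mathcal K_s\Phi(z_{k+1})$. Azuma's inequality and a union bound give the estimate. ∎

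### 2.4 Shadowing

For a lifted trajectory $x_{k+1}=G(x_k,v_k)$ with $x_0=x$, put $\zeta_n(v,x)=F^{-n}(x_n)$. This is the initial state whose uncontrolled trajectory arrives at $x_n$.

**Lemma 3.** *Let $|v_k|\le\eta$ for all $k$, with $\eta$ small, and write $\zeta=\zeta_n(v,x)$. Then*
$$|x_k-F^k\zeta|\le C\eta\,e^{A\max\{k-n,0\}}.$$
*The map $x\mapsto\zeta$ induces a circle diffeomorphism with derivative $e^{O(n\eta)}$. If $n\eta\le1$, then for $k<n$,*
$$\frac{\partial\zeta}{\partial v_k}=\frac{b(F^k\zeta)+O(n\eta)}{(F^{k+1})'(\zeta)} .$$

*Proof.* The errors $e_k=|x_k-F^k\zeta|$ satisfy $e_n=0$, $e_k\le e^{-a}(e_{k+1}+C\eta)$ and $e_{k+1}\le e^Ae_k+C\eta$. This gives the first claim. Consequently, for $k<n$,
$$\partial_xG(x_k,v_k)=F'(F^k\zeta)e^{O(\eta)},\qquad\partial_vG(x_k,v_k)=b(F^k\zeta)+O(\eta).$$
The other claims follow from the chain rule and $\zeta_n(v,x+1)=\zeta_n(v,x)+1$. ∎

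## 3. Lower bounds via counting

Fix an integer $J$ and let $L=\lfloor N/J\rfloor$. For $1\le i\le J$, let $c_i(u,\theta)$ be the average of $\ell(x_k)$ over $(i-1)L\le k<iL$. Let $\hat c_i(u)$ be its mean over the sample.

**Lemma 4.** *For fixed $s_1,\dots,s_J>0$, all $j\le J$ and all $u\in U^N$,*
$$\int\exp\Big(-L\sum_{i\le j}s_ic_i(u,\theta)\Big)\,\mathrm d\mu\le\exp\Big(L\sum_{i\le j}P(s_i)+C(1+\varepsilon N)\Big).$$
*Moreover, $\bar V_N(\mu)/N\to\bar\ell$ and $v^+\le\bar\ell$.*

*Proof.* By Lemma 3, we can replace $x_k$ by $T^k\zeta_{jL}$, and the law of $\zeta_{jL}$ by Lebesgue measure, at the price of a factor $e^{C(1+\varepsilon N)}$. Changing variables block by block and applying (F3) gives the inequality.

For $J=1$, Jensen's inequality yields $\bar V_N(\mu)/N\ge-P(s_1)/s_1-o(1)$, and $-P(s_1)/s_1\to\bar\ell$ as $s_1\to0$. Both upper bounds follow from the ergodic theorem with $u=0$. ∎

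We now count the inputs that can be distinguished by each intermediate time.

**Theorem 5.** *Under Assumptions 1 and 2,*
$$v^-\ge\int_0^1D\big(\min\{\beta,A\tau t\}\big)\,\mathrm dt.\tag{1}$$
*For every $\delta\in(0,1)$ there is also a constant $C_\delta$, independent of $\tau$, $\beta$ and $\mu$, such that for $\tau>0$,*
$$v^-\ge\int_0^1D\big(\tau(\lambda t+2\delta)\big)\,\mathrm dt-C_\delta\tau.\tag{2}$$

*Proof.* Let $\chi\in\{A,\lambda\}$ and $\delta\in(0,1)$. Let $\mathcal N_n\subset U^n$ be a product whose $k$-th factor is $e^{-\chi(n-k)-2\delta N}$-dense in $U$ and has at most $\min\{2Q+1,3e^{\chi(n-k)+2\delta N}\}$ elements. Then
$$\frac{\log|\mathcal N_{jL}|}{ML}\le\sum_{i\le j}r_i+o(1),\qquad r_i=J\int_{(i-1)/J}^{i/J}\min\{\beta,\tau(\chi t+2\delta)\}\,\mathrm dt .$$
By Lemma 4, Markov's inequality and a union bound, with high probability
$$\sum_{i\le j}\big(-s_i\hat c_i(u')-P(s_i)-r_i\big)\le o(1)\qquad\text{for all }j\le J,\ u'\in\mathcal N_{jL}.\tag{3}$$

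Call a member $(\chi,\delta)$-*slow* for $u$ if
$$\sum_{j=k}^{m-1}\log T'(x_j)\le\chi(m-k)+\delta N\qquad\text{for all }k\le m\le N.$$
For such a member, rounding $u$ to $u'\in\mathcal N_n$ changes the states up to time $n$ by at most $e^{-\delta N/2}$. Indeed, as long as this bound holds,
$$|x_{k+1}-x'_{k+1}|\le T'(x_k)e^{o(1)}|x_k-x_k'|+C|u_k-u_k'|,$$
and iteration gives the stronger bound $e^{-\delta N+o(N)}$ at the next step.

Every member is $(A,\delta)$-slow. For fixed $u$, Lemmas 2 and 3 show that a member fails to be $(\lambda,\delta/2)$-slow with probability at most $e^{-c_\delta N}$ for large $N$, where $c_\delta$ is independent of $\tau,\beta,\mu$. The net $\mathcal N_N$ for $\chi=A$ has at most $e^{(A+3)N^2}$ points. The probability that one of them has more than $(A+4)N/c_\delta$ failing members is thus at most $2^Me^{-N^2}$, which tends to zero if $\tau>0$. Outside this event, rounding shows that for *every* $u$, at most $(A+4)N/c_\delta$ members are not $(\lambda,\delta)$-slow.

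It follows that (3) holds for all $u\in U^N$, with $\hat c_i(u)+E$ in place of $\hat c_i(u')$. Here $E=0$ for $\chi=A$, and $E=C_\delta\tau$ for $\chi=\lambda$. Suppose that $s_1\le\dots\le s_J$. Multiply the $j$-th inequality by $1/s_j-1/s_{j+1}\ge0$, where $1/s_{J+1}=0$, and add. This gives
$$\frac1J\sum_i\hat c_i(u)\ge\frac1J\sum_i\frac{-P(s_i)-r_i}{s_i}-E-o(1).$$
The $r_i$ are nondecreasing. By Lemma 1, we can therefore choose nondecreasing $s_i$ for which the $i$-th fraction is arbitrarily close to $D(r_i)$, taking $s_i$ small if $r_i=0$. Let $J\to\infty$, and for (1) also $\delta\to0$. ∎

## 4. Upper bounds via planting

In this section, $\tau>0$ and $\beta>0$. We draw an input at random and then draw a sample on which this input performs well. We show that the resulting sample has asymptotically the law $\mu^{\otimes M}$.

### 4.1 Construction

**Definition 1.** A *schedule* is a right-continuous step function $s\colon[0,1]\to[0,\infty)$. Put
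$$\Lambda(t)=\int_0^t\lambda(\nu_{s(t')})\,\mathrm dt',\qquad m(t)=\big|\{t'\in[0,t]:\Lambda(t)-\Lambda(t')\le\beta/\tau\}\big|.$$
The schedule is *admissible* if there is $\omega>0$ such that
$$\frac{R(\nu_{s(t)})}{\lambda(\nu_{s(t)})}\le\tau\,(m(t)-\omega)\qquad\text{whenever }s(t)>0 .$$

Informally, $m(t)N$ past inputs still have unused digits at time $tN$.

Fix an admissible schedule and a large integer $J$. Put
$$L=\lfloor N/J\rfloor,\qquad\alpha=2A/J,\qquad K=\lceil10\kappa N/a\rceil,$$
where $\kappa\in(0,\alpha]$ is so small that $K\le L/J$ for large $N$. Set $s_k=s(j/J)$ for $jL+K\le k<(j+1)L$ and $0\le j<J$, and set $s_k=0$ otherwise. Let $W_n$ be as in Lemma 2, and let $\Lambda_k=\sum_{i<k}\lambda(\nu_{s_i})$. Then $\Lambda_k=N\Lambda(k/N)+O(N/J)$, with a constant independent of $J$.

We write $\approx$ and $\lesssim$ for equality and inequality up to a factor $1+O(e^{-cN})$. Since $M=O(N)$, both are preserved by products over the sample.

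Let $\tilde u$ be uniform on $[0,e^{-\alpha N}]^N$, and obtain $u\in U^N$ by rounding each coordinate down. For large $N$ we have $e^{-\alpha N}\le\varepsilon$, so the rounding error is at most $1/Q$. Define
$$\mathcal L_n(u,\theta)=\prod_{k<n}(\pi_{s_k}T')(x_k),\qquad\mathbf L_n(u)=\prod_{i=1}^M\mathcal L_n(u,\theta_i),\qquad Z_n=\mathbb E_u\,\mathbf L_n(u).$$
Our aim is to prove that $Z_N\to1$ in $L^1(\mu^{\otimes M})$.

Since $AL\le\alpha N/2$, Lemma 3 gives, uniformly in $u$,
$$\mathcal L_{n'}(u,\theta)\approx W_{n'}\big(\zeta_n(\gamma u,x)\big)\qquad(n\le n'\le\min\{n+L,N\}).\tag{4}$$
It also shows that $\theta\mapsto(\zeta_n(\gamma u,x),\gamma)$ carries $\mu$ to a measure with density $\approx\psi$. As $W_n$ is a function of $T^Kz$, (F2) gives $\int W_n\psi\approx1$. Hence
$$\int\mathbf L_n(u)\,\mathrm d\mu^{\otimes M}\approx1 .\tag{5}$$

### 4.2 Estimates for one block

Fix a block starting at $n=jL$ with $s=s(j/J)>0$. Put $\lambda_s=\lambda(\nu_s)$ and $\rho=R(\nu_s)/\lambda_s<1$. The *active* times are
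$$\mathcal A=\{k<n:\ \alpha N\le\Lambda_n-\Lambda_k\le(\beta/\tau-3\alpha)N\}.$$
The slopes of $\Lambda$ lie in $[a,A]$, so $|\mathcal A|\ge(m(j/J)-O(1/J))N$. Let $q=\lfloor(m(j/J)-\omega/2)N\rfloor$. For large $J$ and $N$, admissibility gives
$$q\ge\omega N/3,\qquad|\mathcal A|-q\ge\omega N/4,\qquad\rho M/q\le1-\omega/3 .\tag{6}$$

For $k\in\mathcal A$, let $\delta_k=e^{\Lambda_k-\Lambda_n-\kappa N}$, and divide $[0,e^{-\alpha N}]$ into equal intervals of length between $\delta_k/2$ and $\delta_k$. We condition on the intervals containing the active $\tilde u_k$, and on all other coordinates. Let $\bar u$ be the rounded input obtained from the left endpoints. The definition of $\mathcal A$ ensures that $1/Q\le\delta_ke^{-\alpha N}$. Thus $u_k=\bar u_k$ outside $\mathcal A$, and
$$u_k=\bar u_k+\delta_k\big(\xi_k+O(e^{-\alpha N})\big)\qquad(k\in\mathcal A),$$
where the $\xi_k\in[0,1]$ are independent with densities at most $2$. All estimates below are uniform in the conditioning.

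We use the coordinates $(z,\gamma)$ on $\Theta$, where $z=\zeta_n(\gamma\bar u,x)$. Divide $\Theta$ into equal cells $I\times I'$ with
$$|I|\approx e^{-\Lambda_n-\kappa N/2},\qquad e^{-\kappa N}\le|I'|\le2e^{-\kappa N}.$$
Call a cell *typical* if $I$ contains a point $z_I$ with $|\log(F^k)'(z_I)-\Lambda_k|\le N^{2/3}$ for all $k\le n$, and fix such a point. By (F4), for $|z-z_I|\le2|I|$ and $k\le n$,
$$|F^kz-F^kz_I|+\Big|\log\frac{(F^k)'(z)}{(F^k)'(z_I)}\Big|\le e^{\Lambda_k-\Lambda_n-\kappa N/2+o(N)}.\tag{7}$$
In particular, $W_n(z)\approx W_n(z_I)$. Define the sensitivity vectors
$$B(z)=\Big(\frac{e^{\Lambda_k}\,b(T^kz)}{(F^{k+1})'(z)}\Big)_{k\in\mathcal A},\qquad B_I=B(z_I).$$
Then $|B_I|\le e^{o(N)}$, and (7) gives $|B(z)-B_I|=O(e^{-\alpha N})$.

The first result says that the remaining randomness of the input acts as a translation. Let
$$t_I(\xi)=e^{-\Lambda_n-\kappa N}\langle B_I,\xi\rangle,\qquad\Omega(y)=\prod_{k<L-K}(\pi_sT')(T^ky).$$

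**Lemma 6.** *On a typical cell,*
$$\mathcal L_n(u,\theta)\approx W_n(z),\qquad\mathcal L_{n+L}(u,\theta)\approx W_n(z)\,\Omega\big(T^{n+K}(z+\gamma t_I(\xi))\big).$$

*Proof.* Follow $\zeta_n$ along the segment from $\gamma\bar u$ to $\gamma u$. As long as it stays within $2|I|$ of $z_I$, Lemma 3 and (7) show that its velocity is
$$\gamma e^{-\Lambda_n-\kappa N}\big(\langle B_I,\xi\rangle+O(e^{-\alpha N+o(N)})\big).$$
This is $o(|I|)$, so $\zeta_n$ never leaves that neighbourhood. Therefore
$$\zeta_n(\gamma u,x)=z+\gamma t_I(\xi)+O(e^{-\Lambda_n-\alpha N}).$$
Up to time $n+L$, the error grows to at most $e^{-\alpha N+AL+o(N)}\le e^{-cN}$. Now apply (4) and $W_{n+L}=W_n\cdot(\Omega\circ T^{n+K})$. ∎

Let $\mathbb Q$ be the law of $M$ independent points $(z_i,\gamma_i)$ with density proportional to $W_n\psi$. Write $B_i$ and $t_i$ for the objects attached to their cells. Given $\eta>0$, call the $M$-tuple of cells *good* if all cells are typical and the following holds. Every $S\subset\{1,\dots,M\}$ with $|S|\le q$ contains a set $S'$ with $|S'|\ge(1-\eta)|S|$ such that $(B_i)_{i\in S'}$ spans a parallelepiped of volume at least $e^{-\kappa N|S'|/2}$.

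**Lemma 7.** *For every fixed $\eta\in(0,1)$, the cells are good with $\mathbb Q$-probability tending to one.*

*Proof.* By Lemma 2, all cells are typical with high probability. We claim that for every subspace $V\subset\mathbb R^{\mathcal A}$ with $\dim V\le q$,
$$\mathbb Q\big(\text{the first cell is typical and }\operatorname{dist}(B_1,V)<e^{-\kappa N/2}\big)\le e^{-cN},\tag{8}$$
with $c$ independent of $V$. Since $\psi$ is bounded, we may work under the density $W_n$.

Let $e_k$ be the projection of the $k$-th unit vector onto $V^\perp$. On $V^\perp$, with indices running over $\mathcal A$, put
$$\Sigma_k=e^{-\kappa N}\mathrm{Id}+\sum_{i<k}e_ie_i^\top,\qquad\chi_k=\langle e_k,\Sigma_k^{-1}e_k\rangle\le e^{\kappa N}.$$
We have $\sum_ke_ke_k^\top=\mathrm{Id}$. The determinant formula for rank-one updates and (6) give
$$\prod_k(1+\chi_k)=(1+e^{\kappa N})^{\dim V^\perp}\ge e^{\kappa\omega N^2/4}.$$
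Hence at least $\omega N/9$ indices satisfy $1+\chi_k\ge e^{\kappa\omega N/8}$. We call them *pivots*. For a pivot $k$, the vector $y=\Sigma_k^{-1}e_k/\sqrt{\chi_k}$ satisfies $\langle y,\Sigma_ky\rangle=1$, and thus
$$|y|\le e^{\kappa N/2},\qquad\sum_{i<k}\langle y,e_i\rangle^2\le1,\qquad\langle y,e_k\rangle=\sqrt{\chi_k}.$$

The rescaled vector $\hat B=e^{-\Lambda_n}(F^n)'(z)B(z)$ has entries
$$\hat B_k=b(T^kz)\cdot e^{\Lambda_k-\Lambda_n}(F^{n-k-1})'(T^{k+1}z).$$
On the event in (8), the second factor is $e^{o(N)}$, and $|\sum_i\hat B_ie_i|\le e^{-\kappa N/2+o(N)}$. Taking the inner product with $y$ gives
$$\Big|\sqrt{\chi_k}\,\hat B_k+\sum_{i>k}\langle y,e_i\rangle\hat B_i\Big|\le e^{o(N)}.$$
The entries with $i>k$ are functions of $T^{k+1}z$. So there are deterministic functions $\Psi_k$ such that the event implies
$$|b(T^kz)-\Psi_k(T^{k+1}z)|\le e^{-cN}\qquad\text{for every pivot }k.\tag{9}$$

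By Assumption 1.2, there is an open arc $O$ in which every point has two preimages whose $b$-values differ by at least a fixed positive amount. Choose $k_0$ with $T^{k_0}O=\mathbb T$. Given $T^{k+1+k_0}z$, the backward chain of Lemma 2 has probability at least $c$ of being in $O$ at time $k+1$ and then choosing a preimage that violates (9). We can select $cN$ pivots that are more than $k_0$ apart, and the Markov property proves (8).

Now run through a set $S$ in order, and discard $i$ if $B_i$ is closer than $e^{-\kappa N/2}$ to the span of its predecessors. The remaining vectors have the required volume. By (8) and independence, the probability that all cells are typical and more than $\eta|S|$ indices are discarded is at most $(2e^{-c\eta N})^{|S|}$. The sum over all nonempty $S$ tends to zero. ∎

Next, we truncate $\Omega$. Note that $\nu_s(\log(\pi_sT'))=\rho\lambda_s$. Let $\tilde\Omega(y)=\Omega(y)$ if, for all $k\le L-K$,
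$$|\log(F^k)'(y)-k\lambda_s|\le N^{2/3},\qquad\Big|\sum_{i<k}\log(\pi_sT')(T^iy)-k\rho\lambda_s\Big|\le N^{2/3},$$
and let $\tilde\Omega(y)=0$ otherwise. Then $\tilde\Omega\le e^{AN}$, and $1-o(1/M)\le\int\tilde\Omega\le1$ by Lemma 2. Put $H=\tilde\Omega\circ T^{n+K}$.

**Lemma 8.** *On a typical cell, for all $\xi,\xi'\in[0,1]^{\mathcal A}$,*
$$\operatorname{avg}_{I\times I'}H(z+\gamma t_I(\xi))\approx\int\tilde\Omega,$$
$$\operatorname{avg}_{I\times I'}H(z+\gamma t_I(\xi))\,H(z+\gamma t_I(\xi'))\lesssim1+\varphi(\langle B_I,\xi-\xi'\rangle),$$
*where*
$$\varphi(w)=e^{o(N)}\min\{e^{AN},(e^{2\kappa N}|w|)^{-\rho}\}\,\mathbb I\{|w|<e^{-2\kappa N}\}.$$

*Proof.* We first show that
$$\operatorname{avg}_E\tilde\Omega\le e^{o(N)}|E|^{-\rho}\qquad\text{for intervals }E\text{ with }|E|\le1.\tag{10}$$
Let $k\le L-K$ be maximal with $e^{-k\lambda_s}\ge|E|$. If $k=L-K$, the bound holds pointwise. Otherwise $|E|=e^{-k\lambda_s+O(1)}$. Consider the intervals $F^{-k}[i,i+1)$, $i\in\mathbb Z$, on which $\tilde\Omega$ does not vanish identically. The first $k$ terms of either Birkhoff sum in the truncation vary in total by $O(1)$ on such an interval, since inverse branches contract. Its length is therefore $e^{-k\lambda_s+o(N)}$. Its $\Omega$-mass is $e^{-(1-\rho)k\lambda_s+o(N)}$, because the remaining factors of $\Omega$ form a probability density. At most $e^{o(N)}$ of these intervals meet $E$, which gives (10).

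Now let $E$ be an interval within $2|I|$ of $z_I$, with $|E|\ge ye^{-\Lambda_n-4\kappa N}$ for some $y>0$. We claim that
$$\operatorname{avg}_EH\approx\int\tilde\Omega\quad\text{if }y\ge1,\qquad\operatorname{avg}_EH\le e^{o(N)}y^{-\rho}\quad\text{if }y<1.\tag{11}$$

Let $y\ge1$ and $E'=F^nE$. By (7), we have $\operatorname{avg}_EH\approx\operatorname{avg}_{E'}(\tilde\Omega\circ T^K)$ and $|E'|\ge e^{-4\kappa N-o(N)}$. The normalised indicator of $E'$ lies between two functions with integrals $1\pm e^{-\kappa N}$ and Lipschitz norms at most $e^{9\kappa N+o(N)}$. By (F2) and $aK\ge10\kappa N$, their images under $\mathcal K_0^K$ are $\approx1$. This proves the first case.

If $y<1$, note that $|F^{n+K}E|\ge y$. If this length is at most $1$, apply (F4) and (10). Otherwise, cut $E$ into pieces whose images have length in $[1/2,1]$. By (F4), the average of $H$ over each piece is bounded. This proves (11).

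Write $t=t_I(\xi)$ and $t'=t_I(\xi')$. The first assertion is (11) for $E=I+\gamma t$. For the second, substitute $\tilde z=z+\gamma t$. This variable lies in an interval $I^+\supset I$ with $|I^+|\approx|I|$, so the average is at most
$$\frac1{|I|}\int_{I^+}H(\tilde z)\ \operatorname{avg}_{\gamma\in I'}H\big(\tilde z+\gamma(t'-t)\big)\,\mathrm d\tilde z .$$
The inner average is taken over an interval of length $|I'||t-t'|$. Bound it by (11) with $y=e^{2\kappa N}|\langle B_I,\xi-\xi'\rangle|$, or by $H\le e^{AN}$. Then apply (11) to $I^+$. ∎

**Lemma 9.** *We have $\|Z_{n+L}-Z_n\|_{L^1(\mu^{\otimes M})}\to0$.*

*Proof.* On a good tuple of cells, let
$$Y=\mathbb E_\xi\prod_{i=1}^MH(z_i+\gamma_it_i(\xi)).$$
Conditionally on the cells, the density of $\mathbb Q$ is $\approx$ uniform. By Lemma 8, the conditional mean of $Y$ is $1+o(1)$. Let $\xi'$ be an independent copy of $\xi$, and put $\varphi_i=\varphi(\langle B_i,\xi-\xi'\rangle)$. The conditional second moment of $Y$ is
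$$\lesssim\ \mathbb E_{\xi,\xi'}\prod_i(1+\varphi_i)=1+\sum_{S\ne\emptyset}\mathbb E\prod_{i\in S}\varphi_i.\tag{12}$$

Fix $S$, and put $l=\min\{|S|,q\}$ and $p=|S|/l$. By (6), $p$ is bounded and $p\rho$ is bounded away from $1$. Hence $\int_{\mathbb R}\varphi^p\le e^{-2\kappa N+o(N)}$. The product over $S$ is the geometric mean of the products $\prod_{i\in S_1}\varphi_i^p$, where $S_1$ runs over the $l$-element subsets of $S$. By Hölder's inequality, it suffices to bound the expectation of each of these.

Choose $S'\subset S_1$ as in the definition of good cells. By the Cauchy–Binet formula, the matrix with rows $(B_i)_{i\in S'}$ has a maximal minor of modulus at least $(Ne^{\kappa N})^{-|S'|/2}$. Condition on $\xi'$ and on the coordinates of $\xi$ outside this minor. The vector $(\langle B_i,\xi-\xi'\rangle)_{i\in S'}$ then has density at most $(2\sqrt Ne^{\kappa N/2})^{|S'|}$. Bounding the other factors by their supremum, we obtain
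$$\mathbb E\prod_{i\in S_1}\varphi_i^p\le\exp\Big(lN\big(-\tfrac32\kappa(1-\eta)+\eta pA+o(1)\big)\Big)\le e^{-\kappa Nl},$$
provided $\eta$ is chosen small enough. Since $l\ge c|S|$, the sum in (12) is at most $(1+e^{-cN})^M-1=o(1)$. Together with Lemma 7, this shows that $Y\to1$ in $\mathbb Q$-probability.

In the coordinates $(z_i,\gamma_i)$, the measure $\mathbf L_n(\bar u)\mu^{\otimes M}$ is $\approx\mathbb Q$. On good cells, Lemma 6 gives
$$\mathbb E_\xi\mathbf L_n(u)\approx\mathbf L_n(\bar u),\qquad\mathbb E_\xi\mathbf L_{n+L}(u)\gtrsim\mathbf L_n(\bar u)\,Y.$$
For $n'\in\{n,n+L\}$, the positive part of $\mathbf L_n(\bar u)-\mathbb E_\xi\mathbf L_{n'}(u)$ therefore has integral $o(1)$. By (5), so does the negative part. The claim follows from the triangle inequality after averaging over the conditioning. ∎

### 4.3 The upper bound

**Theorem 10.** *Under Assumptions 1 and 2 with $\tau,\beta>0$, every admissible schedule satisfies*
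$$v^+\le\int_0^1\nu_{s(t)}(\ell)\,\mathrm dt .$$

*Proof.* We have $Z_0=1$ and $Z_N=Z_{JL}$, and blocks with $s(j/J)=0$ do not change $Z_n$. Applying Lemma 9 to the other blocks gives $\|Z_N-1\|_{L^1}\to0$.

Let $y_N=\sum_{k<N}\nu_{s_k}(\ell)+2N^{2/3}$, and let $\mathcal E$ be the set of samples with $\bar V_N(\hat\mu_M)>y_N$. On $\mathcal E$, every input gives some member a total cost above $y_N$. By Lemmas 2 and 3 and (4) with $n=N$,
$$\int_{\mathcal E}\mathbf L_N(u)\,\mathrm d\mu^{\otimes M}\le CMNe^{-cN^{1/3}}$$
for every realisation of $u$. Averaging over $u$ yields
$$\mathbb P(\mathcal E)\le\int_{\mathcal E}Z_N\,\mathrm d\mu^{\otimes M}+o(1)=o(1).$$
Finally, $y_N/N=\int_0^1\nu_{s(t)}(\ell)\,\mathrm dt+O(1/J)+o(1)$, and $J$ is arbitrarily large. ∎

## 5. Asymptotics of the sampled value

We can now state the main result.

**Theorem 11.** *Under Assumptions 1 and 2, we have $\bar V_N(\mu)/N\to\bar\ell$, and the following statements hold.*

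1. *If $\tau=0$ or $\beta=0$, then $\bar V_N(\hat\mu_M)/N\to\bar\ell$ in probability. Otherwise, $v^+<\bar\ell$.*
2. *If $T'\equiv d$, then in probability*
$$\frac{\bar V_N(\hat\mu_M)}N\to\int_0^1D\big(\min\{\beta,\tau t\log d\}\big)\,\mathrm dt .$$
3. *For fixed $\beta\in(0,\infty]$ and $\tau\to0$,*
$$v^\pm=\bar\ell-\tfrac23\,\sigma\sqrt{2\lambda\tau}+o(\sqrt\tau).$$
4. *For fixed $\beta\in(0,\infty]$ and $\tau\to\infty$, we have $v^\pm\to D(\beta)$.*

*In 3 and 4, the limit in $\tau$ is taken after the limit in Assumption 2, and it is uniform over the sequences allowed there.*

*Proof.* 1. If $\tau=0$ or $\beta=0$, combine (1) with Lemma 4. Otherwise, every schedule has $m(t)\ge\min\{t,\beta/(\tau A)\}$. The schedule equal to $0$ on $[0,1/2)$ and to a small $s>0$ on $[1/2,1]$ is thus admissible. Since $\nu_s(\ell)<\bar\ell$, Theorem 10 gives the claim.

2. By part 1, we may assume that $\tau,\beta>0$. The lower bound is (1). Every invariant measure has exponent $\log d$, so
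$$r(t):=\tau m(t)\log d=\min\{\beta,\tau t\log d\}.$$
Divide $[0,1]$ into $p$ equal steps and put $s=0$ on the first. On the step starting at $i/p>0$, use Lemma 1 to choose $s$ with $R(\nu_s)<r(i/p)$ and $\nu_s(\ell)\le D(r(i/p))+1/p$. This schedule is admissible. Apply Theorem 10 and let $p\to\infty$.

3. If $\tau<\beta/A$, every schedule has $m(t)=t$. Fix a small $\delta>0$. For small $\tau$, the inequality $R(\nu_s)\le\lambda\tau$ forces $s$ to be small, and hence $\lambda(\nu_s)\ge\lambda-\delta$. The construction in part 2, together with (2), gives
$$\int_0^1D\big(\tau(\lambda t+2\delta)\big)\,\mathrm dt-C_\delta\tau\le v^-\le v^+\le\int_0^1D\big((\lambda-\delta)\tau t\big)\,\mathrm dt .$$
Insert the expansion from Lemma 1, subtract $\bar\ell$ and divide by $\sqrt\tau$. Then let $\tau\to0$ and $\delta\to0$, using $\int_0^1\sqrt t\,\mathrm dt=2/3$.

4. By (1), $v^-\ge D(\beta)$. Fix $\eta\in(0,1)$ and $s>0$ with $R(\nu_s)<\beta$. By continuity, there are $0=s_0<\dots<s_p=s$ such that, with $\lambda_i=\lambda(\nu_{s_i})$,
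$$R(\nu_{s_i})/\lambda_i<\beta/\max\{\lambda_{i-1},\lambda_i\}\qquad(1\le i\le p).$$
Let the schedule equal $s_i$ on $[i\eta/p,(i+1)\eta/p)$ for $i<p$, and $s_p$ on $[\eta,1]$. On step $i\ge1$,
$$\tau m(t)\ge\min\big\{\tau\eta/p,\ \beta/\max\{\lambda_{i-1},\lambda_i\}\big\}.$$
The schedule is therefore admissible for $\tau>p/\eta$, and then $v^+\le\eta\max\ell+\nu_s(\ell)$. By Lemma 1, this bound can be made arbitrarily close to $D(\beta)$. ∎

**Example 1.** Consider $x_+=2x+\gamma u\sin2\pi x$ on $\mathbb T$, with $\ell(x)=1-\cos2\pi x$ and $Q=\infty$. Then $\bar\ell=1$, $\sigma^2=1/2$ and $\lambda=\log2$. For small $\tau$, the limit is $1-\frac23\sqrt{\tau\log2}+o(\sqrt\tau)$. The fixed point $0$ gives $D(\log2)=0$. For every $\tau\ge1$, the total optimal cost is thus
$$(1+o(1))\,M\int_0^1D(t\log2)\,\mathrm dt .$$
To leading order, extending the horizon beyond $M$ steps costs the sample nothing, while the full ensemble pays one unit per step.

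**Remark 1.** The proof of Theorem 10 does not use $\varepsilon\to0$, and its inputs are exponentially small. Together with the proof of Lemma 4, this shows that for $\tau,\beta>0$ the approximation is also inconsistent at every sufficiently small fixed amplitude. Adding a continuous nonnegative input cost that vanishes at $0$ does not change this.

**Remark 2.** The error can also affect minimisers. Let $T'\equiv d$ and $\tau,\beta>0$, and let $v$ be the limit in part 2. Add an input that sends every member to an absorbing state with stage cost $y\in(v,\bar\ell)$. Using it at time $tN$ gives the limiting sampled value
$$\int_0^tD(r(t'))\,\mathrm dt'+y(1-t).$$
The convergence is uniform in $t$, since stage costs are bounded. This function is concave and has its unique minimum at $t=1$. Sampled minimisers therefore do not use the new input before time $(1-o(1))N$, and their true cost per step is at least $\bar\ell-o(1)$. Using it immediately would cost only $y+o(1)$.

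## 6. Conclusion

For weakly and nondegenerately controlled expanding circle maps, with $N=O(M)$, the sampled optimal cost per step is consistent exactly when $M$ dominates the horizon or the number of input bits. Outside this regime, the optimiser exploits the fine digits of the input. We computed the resulting value for all $\tau$ and $\beta$ when the slope is constant, and in the limits $\tau\to0$ and $\tau\to\infty$ for general slopes.

For nonconstant slope and intermediate $\tau$, Theorems 5 and 10 give bounds, and we have not proved that a limit exists. Inputs of large amplitude, members with different uncontrolled maps, and higher-dimensional states also remain open.
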